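\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\con}{\textnormal{\textsc{Con}}}
\newcommand{\ind}{\textnormal{\textsc{Ind}}}
\newcommand{\clique}{\textnormal{\textsc{Clique}}}
\newcommand{\stcut}{\textnormal{$s$-$t$-\textsc{Cut}}}
\newcommand{\msum}{\textnormal{\textsc{Sum}}}
\newcommand{\mmax}{\textnormal{\textsc{Max}}}
\newcommand{\mnum}{\textnormal{\textsc{Num}}}
\newcommand{\PP}{\textnormal{\textsf{P}}}
\newcommand{\NP}{\textnormal{\textsf{NP}}}

\begin{document}

\title{Simpler proofs for movement problems\\ on trees and other graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Bil\`o, Gual\`a, Leucci and Proietti studied how to move $k$ pebbles on an
$n$-vertex graph, as cheaply as possible, onto a connected set, an independent
set, a clique or an $s$-$t$-cut. We give simpler proofs of their principal
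results. On trees, connectivity and independence are the two extreme values of
one quantity, the number of occupied components. A single recurrence therefore
handles both goals in $O(nk^2)$ time, when the cost is the total distance or the
number of moved pebbles. For connectivity this removes a centroid decomposition
and a factor of $\log n$. One greedy rule gives all three of their approximation
guarantees for cliques. One graph, with the pebbles piled on two vertices,
replaces both of their reductions from \textsc{3-Sat}. The same graph shows that
reaching an independent set by moving the fewest pebbles is \NP-hard on
bipartite graphs, which they left open.
\end{abstract}

\section{Introduction}

A team of robots scattered over a network may have to regroup in order to
communicate, spread out in order not to interfere, or block all routes between
two sites. In a \emph{movement problem} the network is a graph, the robots are
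pebbles on its vertices, and we look for the cheapest motion that achieves the
goal. The goals considered here are a connected set (\con), an independent set
(\ind), a clique (\clique) and an $s$-$t$-cut (\stcut). The cost is the total
distance (\msum), the largest distance (\mmax) or the number of pebbles that
move (\mnum). A problem is named by its goal and its cost, as in \con-\msum.

Bil\`o, Gual\`a, Leucci and Proietti~\cite{BGLP} obtained algorithms and lower
bounds for these problems, largely by a separate argument for each. We show that
far fewer arguments suffice.

\paragraph{Related work.}
Movement problems were introduced by Demaine et al.~\cite{DHM}, who solved
\con-\mmax{} on trees. The first theorem of~\cite{BGLP} solves \con-\msum{} on
trees in $O(nk^2\log n)$ time, for $n$ vertices and $k$ pebbles. Its dynamic
program must be rooted at an occupied vertex, and a centroid decomposition is
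used to search for one. Three more dynamic programs treat \con-\mnum,
\ind-\msum{} and \ind-\mnum. The same paper determines the approximability of
\ind-\mmax{} on bipartite graphs, approximates the three clique problems, and
proves strong lower bounds for cuts.

Similar questions have since been studied under the name \emph{solution
discovery}. Fellows et al.~\cite{FGM} give dynamic programs for bounded
treewidth. Grobler et al.~\cite{GMM} prove, by a reduction from the clique
problem, that sliding tokens onto an $s$-$t$-cut at least total cost is \NP-hard
on bipartite graphs. Theirs is the closest precedent for
Section~\ref{sec:cut}. Molter and Zehavi~\cite{MZ} study connectivity without
collisions.

Several of our tools are old. The formula for transportation cost on a tree is
classical; see~\cite{EM}, and~\cite{CLML} for pebbles. Merging the children of a
vertex one at a time is standard and is also done in~\cite{BGLP}, and using a
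large penalty to order two objectives is folklore. Encoding a clique in the
vertex--edge incidence graph is the familiar method for balanced
bicliques~\cite{J} and constrained bipartite vertex covers~\cite{KF,CK}, and it
has been used for token reconfiguration~\cite{AHM}. The pairing step of
Section~\ref{sec:clique} is the maximal-matching argument for vertex cover, due
to Gavril (see~\cite{GJ}).

\paragraph{Our results.}
No theorem of~\cite{BGLP} is designated as the main one. We therefore reprove
its first theorem, together with the leading results for the other three goals.
The numbers in parentheses refer to its arXiv version.

\begin{enumerate}
\item On trees, \con-\msum, \con-\mnum, \ind-\msum{} and \ind-\mnum{} can be
solved in $O(nk^2)$ time (Theorems 1, 2, 6 and 7, the first two of which have an
extra factor of $\log n$).
\item On bipartite graphs, \ind-\mmax{} and \ind-\msum{} are \NP-hard, and
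\ind-\mmax{} is \NP-hard to approximate within a factor below $2$. On every
class of graphs where a maximum independent set can be found in polynomial time,
\ind-\mmax{} can be approximated with additive error $1$ (Theorems 3 and 5,
Corollary~1).
\item \clique-\mmax{} is \NP-hard and can be approximated with additive
error~$1$. \clique-\msum{} and \clique-\mnum{} are $2$-approximable, and are
\NP-hard to approximate within any constant below $10\sqrt5-21$ (Theorems 9--11
and 13).
\item For every $\epsilon>0$, \stcut-\mmax{} and \stcut-\msum{} are \NP-hard to
approximate within $n^{1-\epsilon}$, even on bipartite graphs (Theorems 14
and 15).
\end{enumerate}

Table~\ref{tab} shows what is saved. Two qualifications apply. Our analysis of
the algorithm for \ind-\mmax{} is shorter than the original but rests on the
same exchange idea. The lower bounds in item~3 are the reductions
of~\cite{BGLP}, included for completeness. We do not revisit the side results on
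paths, maximum-weight cliques and diameter bounds (Theorems 8, 12, 16 and 17).
As a by-product, we show that \ind-\mnum{} is \NP-hard on bipartite graphs, which
answers a question of~\cite{BGLP}.

\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|p{2.4cm}|p{4.9cm}|p{4.2cm}|}
\hline
Result & Proof in~\cite{BGLP} & Proof here\\ \hline
Trees & Four dynamic programs; search for an occupied root by centroid
decomposition & One recurrence, run once from an arbitrary root\\ \hline
Hardness of \ind{} and \stcut & Two constructions with variable and clause
gadgets & One incidence graph with two piles of pebbles\\ \hline
Algorithm for \ind-\mmax & Two lemmas and two auxiliary bipartite graphs & One
check of Hall's condition\\ \hline
Algorithms for \clique & Three algorithms; vertex blow-up; a case split and a
reduction from \msum{} to \mnum & One greedy rule and one charging
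argument\\ \hline
\end{tabular}
\medskip
\caption{Ingredients of the original proofs and of the present ones.}
\label{tab}
\end{table}

Section~\ref{sec:def} fixes the notation.
Sections~\ref{sec:con}--\ref{sec:cut} take the four goals in turn, and
Section~\ref{sec:concl} contains closing remarks.

\section{Formal definitions}
\label{sec:def}

An instance consists of a connected undirected graph $G=(V,E)$ with $n$
vertices, a set $P$ of $k\ge1$ pebbles, and starting positions
$\sigma\colon P\to V$. A \emph{motion} is a map $\mu\colon P\to V$ that gives the
final positions. Neither map need be injective. Pebble $p$ travels the distance
$d(\sigma(p),\mu(p))$, where $d$ is the shortest-path metric of $G$. The costs
$\msum(\mu)$, $\mmax(\mu)$ and $\mnum(\mu)$ are the sum of these $k$ distances,
their maximum, and the number of them that are nonzero.

The vertices of $U=\mu[P]$ are \emph{occupied}. A motion is \emph{feasible} for
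\begin{description}
\item[\con] if $U$ induces a connected subgraph;
\item[\ind] if $U$ is an independent set of size $k$;
\item[\clique] if $U$ is a clique;
\item[\stcut] if $U$ avoids two given vertices $s\ne t$ and meets every path
between them.
\end{description}
We write $c^*$ for the least cost of a feasible motion. Approximation algorithms
run in polynomial time, and their guarantees concern instances that have a
feasible motion.

\section{Connectivity motion problems}
\label{sec:con}

In this section $G$ is a tree with an arbitrary root $r$, and $T_v$ is the set of
descendants of $v$, including $v$. A \emph{placement} is a function
$x\colon V\to\mathbb N_0$ with total $k$, and we write
$x(A)=\sum_{v\in A}x(v)$. A motion \emph{realizes} $x$ if it ends with $x(v)$
pebbles on each vertex $v$. The initial placement is denoted by $\varphi$.

Both \msum{} and \mnum{} can be read off the final placement. Put
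\[
w_v(i,j)=
\begin{cases}
|j-\varphi(T_v)| & \text{for \msum},\\
\max\{i-\varphi(v),0\} & \text{for \mnum}.
\end{cases}
\]

\begin{lemma}\label{lem:cost}
The cheapest motion realizing $x$ costs $C(x)=\sum_v w_v(x(v),x(T_v))$, and it can
be found in $O(nk)$ time.
\end{lemma}
\begin{proof}
For \mnum, at most $\min\{x(v),\varphi(v)\}$ pebbles can stay on $v$. Keep that
many on every vertex, and use the others to fill the remaining places.

For \msum, the term of the root is zero, and for $v\ne r$ at least
$|x(T_v)-\varphi(T_v)|$ pebbles must cross the edge above $v$. To attain these
bounds, give each vertex $v$ exactly $x(v)$ slots and visit the vertices
bottom-up. At $v$, pair unassigned pebbles of $T_v$ with free slots of $T_v$
until one kind runs out. Exactly $|x(T_v)-\varphi(T_v)|$ pebbles or slots are
passed on to the parent, and only their routes use the edge above $v$.
\qed\end{proof}

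We now charge for disconnection instead of forbidding it. Let $\kappa(x)$ be the
number of components of the subgraph induced by the occupied vertices. Each
component has exactly one vertex nearest to the root. So $\kappa(x)$ counts the
occupied vertices that have no occupied parent, and like $C(x)$ it is a sum with
one term per vertex.

\begin{lemma}\label{lem:dp}
For $\lambda=\pm nk$, a placement minimizing $C(x)+\lambda\kappa(x)$ can be found
in $O(nk^2)$ time.
\end{lemma}
\begin{proof}
For $0\le j\le k$, let $D_v(b,j)$ be the least total contribution of the vertices
of $T_v$ when $T_v$ receives $j$ pebbles. Here $b=1$ if $v$ has an occupied
parent, and $b=0$ otherwise. The minimum we seek is $D_r(0,k)$. Choosing the
number $i$ of pebbles on $v$, and writing $\bar\imath=\min\{i,1\}$, gives
\[
D_v(b,j)=\min_{0\le i\le j}
\bigl\{\,w_v(i,j)+\lambda(1-b)\,\bar\imath+S_v(\bar\imath,\,j-i)\,\bigr\},
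\]
where $S_v(a,y)$ is the minimum of $\sum_u D_u(a,y_u)$ over all ways of splitting
$y=\sum_u y_u$ among the children $u$ of $v$. To compute $S_v$, start from the
table for no children, which is $S(a,0)=0$ and $S(a,y)=+\infty$ for $y>0$. Then,
for each child $u$ in turn, replace $S$ by
\[
S'(a,y)=\min_{0\le z\le y}\{S(a,y-z)+D_u(a,z)\}.
\]
The first display takes $O(k^2)$ time per vertex, and the second takes $O(k^2)$
time per edge. Retracing the minimizing choices gives the placement.
\qed\end{proof}

\begin{theorem}\label{thm:con}
On trees, \con-\msum{} and \con-\mnum{} can be solved in $O(nk^2)$ time.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:dp} with $\lambda=nk$. Since $0\le C(x)<nk$ for every
placement, the result has the least possible $\kappa$, and subject to this the
least cost. The least possible $\kappa$ is $1$, because all pebbles may share a
vertex, and $\kappa=1$ means connected. Lemma~\ref{lem:cost} supplies the motion.
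\qed\end{proof}

\section{Independency motion problems}
\label{sec:ind}

\subsection{Hardness on bipartite graphs}
\label{sec:graph}

We reduce from the \NP-complete problem of deciding whether a graph $H=(W,F)$ has
a clique on $q$ vertices~\cite{GJ}. Put $N=|W|$, $m=|F|$ and $\ell=\binom q2$. We
may assume that $q\ge4$ and $m\ge\ell$, since the other instances are easy. By
adding isolated vertices we may also assume that $N\ge q+3$. For $K\subseteq W$,
let $F(K)$ be the set of edges with both ends in $K$. Then
\begin{equation}\label{eq:clique}
K\text{ is a $q$-clique}\iff |K|\le q\text{ and }|F(K)|\ge\ell .
\end{equation}

For $h\ge1$, build a graph $G_h$ as follows. Start with the vertices
$\{s\}\cup W\cup F\cup\{t\}$. Join $s$ to all of $W$, and $t$ to all of $F$.
Whenever $w$ is an end of $e\in F$, connect $w$ to $e$ by a new path of length
$h$, called a \emph{link}. The graph is connected and falls into layers
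$0,\dots,h+2$, with $s$, $W$, $F$ and $t$ in layers $0$, $1$, $h+1$ and $h+2$.
Every edge joins consecutive layers, so $G_h$ is bipartite. This section uses
only $G_1$.

\begin{theorem}\label{thm:indhard}
On bipartite graphs, \ind-\msum{} is \NP-hard, and so is deciding whether
\ind-\mmax{} has a feasible motion of cost at most $1$. Hence, unless $\PP=\NP$,
\ind-\mmax{} has no approximation ratio below $2$ on these graphs.
\end{theorem}
\begin{proof}
In $G_1$, put $N-q$ pebbles on $s$ and $\ell$ pebbles on $t$. Suppose that in a
feasible motion one pebble of a pile of $a\ge3$ stays. Then the others travel at
least $2$ each, and $2(a-1)>a$ in total. A pile in which no pebble stays costs at
least $a$. So each of the conditions $\mmax\le1$ and $\msum\le k$ says that every
pebble travels exactly one edge.

Such a feasible motion exists if and only if we can choose $N-q$ vertices of $H$
and $\ell$ edges of $H$ incident with none of them. By~\eqref{eq:clique}, applied
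to the $q$ unchosen vertices, this happens if and only if $H$ has a $q$-clique.
\qed\end{proof}

Different starting positions handle the third cost. The next result is not used
elsewhere, and it is close in spirit to the hardness of constrained minimum
vertex cover~\cite{CK}.

\begin{theorem}\label{thm:indnum}
\ind-\mnum{} is \NP-hard on bipartite graphs.
\end{theorem}
\begin{proof}
In $G_1$, distribute $k=N-q+\ell\ge N+2$ pebbles over $W$, with at least one on
each vertex. Reaching an independent set $U$ of size $k$ costs $k-|U\cap W|$. If
$K$ is a $q$-clique, then $U=(W\setminus K)\cup F(K)$ costs $\ell$.

Conversely, let $U$ cost at most $\ell$. Then $K=W\setminus U$ has size $j\le q$.
So $U$ meets $W$, and $s\notin U$. As $|U|\ge N+2$, the set $U$ also meets $F$, and
$t\notin U$. Thus $U\cap F$ is a subset of $F(K)$ of size $\ell-q+j$. This gives
$\ell-q+j\le\binom j2$, that is, $q(q-3)\le j(j-3)$. Since $q\ge4$ and
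$0\le j\le q$, we get $j=q$, and $K$ is a $q$-clique by~\eqref{eq:clique}.
\qed\end{proof}

\subsection{Approximability of \ind-\mmax}

The algorithm below is that of~\cite{BGLP}; we apply their exchange argument
directly to the pebbles. Hall's theorem~\cite{H} states that a bipartite graph has
a matching covering one side if and only if every subset $Q$ of that side has at
least $|Q|$ neighbours.

\begin{theorem}\label{thm:indmax}
Given a maximum independent set $I$ of $G$, one can in polynomial time either find
a feasible motion for \ind-\mmax{} of cost at most $c^*+1$, or determine that no
motion is feasible.
\end{theorem}
\begin{proof}
The instance is feasible exactly when $k\le|I|$. In that case, for
$z=0,1,\dots,n$, join each pebble to the vertices of $I$ within distance $z$ of its
start, and return the first matching that covers $P$.

We check Hall's condition for $z=c^*+1$. Let $\mu^*$ be optimal, and let
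$R\subseteq I$ be the set of neighbours of $Q\subseteq P$. Every vertex of
$I\setminus R$ is at distance at least $2$ from $\mu^*[Q]$. So
$(I\setminus R)\cup\mu^*[Q]$ is an independent set of size $|I|-|R|+|Q|$. As $I$ is
maximum, $|R|\ge|Q|$.
\qed\end{proof}

\subsection{Solving \ind-\msum{} and \ind-\mnum{} on trees}

It suffices to change one sign in Section~\ref{sec:con}.

\begin{theorem}\label{thm:indtree}
On trees, \ind-\msum{} and \ind-\mnum{} can be solved in $O(nk^2)$ time.
\end{theorem}
\begin{proof}
We always have $\kappa(x)\le k$, with equality exactly when the occupied vertices
form an independent set of size $k$. With $\lambda=-nk$, Lemma~\ref{lem:dp} returns
a cheapest placement among those with the largest $\kappa$. If its $\kappa$ is
below $k$, the instance is infeasible. Otherwise apply Lemma~\ref{lem:cost}.
\qed\end{proof}

\section{Clique motion problems}
\label{sec:clique}

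Say that two pebbles \emph{clash} if they start at distance at least $2$ from each
other. Every feasible motion moves at least one of two clashing pebbles. For a
vertex $u$, call a pebble \emph{near} if it starts within distance $1$ of $u$, and
\emph{far} otherwise. Define a motion $\mu_u$ by the following rule.
\begin{quote}
While two unpaired near pebbles clash, pair them. Then send all paired pebbles and
all far pebbles to $u$, and leave the rest where they are.
\end{quote}
The pebbles left in place are within distance $1$ of each other and of $u$, so
$\mu_u$ is feasible.

\begin{theorem}\label{thm:clique}
The cheapest of the $n$ motions $\mu_u$ costs at most $c^*+1$ for \clique-\mmax,
and at most $2c^*$ for \clique-\msum{} and for \clique-\mnum.
\end{theorem}
\begin{proof}
Let $\mu^*$ be optimal for the cost in question, and take $u\in\mu^*[P]$. Since
$\mu^*[P]$ is a clique, every pebble $p$ satisfies
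\[
d(\sigma(p),u)\le d(\sigma(p),\mu^*(p))+1 .
\]
This settles \mmax. It also shows that every far pebble moves under $\mu^*$, and
hence travels at most twice as far under $\mu_u$ as under $\mu^*$. For both \msum{}
and \mnum, each pair contributes at most $2$ under $\mu_u$ and at least $1$ under
$\mu^*$. The remaining pebbles contribute nothing under $\mu_u$. Adding up over
the far pebbles and the disjoint pairs gives the factor $2$.
\qed\end{proof}

For completeness we recall the accompanying lower bounds of~\cite{BGLP}. They use
two known facts. It is \NP-complete to decide whether a connected graph has a
clique that is also a dominating set (see~\cite{HHS}). It is \NP-hard to
approximate minimum vertex cover within any constant below
$10\sqrt5-21$~\cite{DS}.

\begin{theorem}\label{thm:cliquehard}
\clique-\mmax{} is \NP-hard. A $\rho$-approximation for \clique-\msum{} or
\clique-\mnum{} yields a $\rho$-approximation for minimum vertex cover. So, unless
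$\PP=\NP$, neither problem has a constant ratio below $10\sqrt5-21$.
\end{theorem}
\begin{proof}
With one pebble on every vertex, $\mmax\le1$ is achievable exactly when the graph
has a dominating clique.

Given a vertex cover instance $H$, take its complement, put one pebble on each
vertex, and add an empty vertex $z$ adjacent to all the others. Sending the
pebbles of a vertex cover $X$ to $z$ is feasible, with $\msum=\mnum=|X|$.
Conversely, the two pebbles on an edge of $H$ clash. So the starting vertices of
the pebbles moved by a feasible motion form a vertex cover of size
$\mnum\le\msum$.
\qed\end{proof}

Under the unique games conjecture, vertex cover is \NP-hard to approximate within
any constant below $2$~\cite{KR}, and then the same holds for these two problems.
A recent preprint~\cite{OAI} announces this hardness of vertex cover without the
conjecture. We do not rely on it.

\section{\stcut{} motion problems}
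\label{sec:cut}

We return to the graph $G_h$ of Section~\ref{sec:graph}, now with long links.

\begin{theorem}\label{thm:cut}
For every $\epsilon\in(0,1]$, it is \NP-hard to approximate \stcut-\mmax{} or
\stcut-\msum{} within a factor of $n^{1-\epsilon}$, even on bipartite graphs.
\end{theorem}
\begin{proof}
In $G_h$, put $q$ pebbles on $s$ and $m-\ell$ pebbles on $t$. If $K$ is a
$q$-clique of $H$, move the first pile onto $K$ and the second onto
$F\setminus F(K)$. Every link then has an occupied end, so the motion is feasible.
It has $\mmax=1$ and $\msum=k$.

Conversely, suppose that no pebble travels more than $h$ in some feasible motion.
A pebble from $s$ ends in one of the layers $1,\dots,h$, hence on some $w\in W$ or
inside a link at $w$; we say that it \emph{marks} $w$. Likewise a pebble from $t$
ends on some $e\in F$ or inside a link at $e$, and marks $e$. The set
$K\subseteq W$ of marked vertices has size at most $q$, and at least $\ell$ edges
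of $H$ are unmarked. Let $e$ be unmarked and let $w$ be an end of $e$. The path
$s,w,\dots,e,t$ through their link carries a pebble, which marks $w$ or $e$. So
$w\in K$. Thus $|F(K)|\ge\ell$, and $K$ is a $q$-clique by~\eqref{eq:clique}.

It remains to choose $h$. With $B=2+N+2m$ we have $k\le B$ and $n\le Bh$. Take
$h=B^{\lceil2/\epsilon\rceil}$, which is polynomial in the size of $H$. Then
$kn^{1-\epsilon}\le B^2h^{1-\epsilon}\le h$. For either cost, an
$n^{1-\epsilon}$-approximation therefore returns a feasible motion of cost at most
$h$ if and only if $H$ has a $q$-clique.
\qed\end{proof}

\section{Conclusions}
\label{sec:concl}

The four tree algorithms of~\cite{BGLP} can be replaced by one, which puts a
positive or negative price on each occupied component. The three clique algorithms
can be replaced by one greedy rule, and the two constructions from \textsc{3-Sat}
by one graph. The tree recurrence needs a cost that is a sum over the vertices, so
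it does not address the question, raised in~\cite{BGLP}, of whether \ind-\mmax{} can
be solved in polynomial time on trees.

\end{document}
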